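\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Egen}{\mathcal{E}_{gen}}
\newcommand{\Eopt}{\mathcal{E}_{opt}}
\newcommand{\Eexc}{\mathcal{E}_{exc}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Reach}{Reach}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\title{The Price of Adaptive Weights in Training for Multiple Perturbations:\\ A Tight Generalization Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

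\begin{document}
\maketitle

\begin{abstract}
Training against several attacks, like multi-task training in general, often uses loss weights that are updated from the training data. The standard stability analysis covers only weights fixed in advance, and its extensions are tied to particular update rules. We determine how much an \emph{arbitrary} weighting rule can overfit. Consider $P\ge2$ convex, Lipschitz and smooth losses on the unit ball of any dimension, $n$ samples, and $T$ gradient steps of total size $\tau\le\sqrt n$. Up to logarithmic factors, the worst-case generalization gap is
\[
\sqrt{H/n},\qquad H=\min\{PT,\ (P\tau^2)^{2/3},\ \tau^2\}.
\]
For a fixed number of losses, a rule that sets any number of real weights therefore has only about $\tau^{4/3}$ effective parameters. Two losses and a one percent change of the weights attain this bound. Among rules that optimize as fast as gradient descent, the best worst-case excess risk is $n^{-3/7}$ up to logarithms, against $n^{-1/2}$ for fixed weights. Large stepsizes restore the rate $n^{-1/2}$. The main tool is a sharp estimate of the metric entropy of the set of models that reweighting can reach.
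\end{abstract}

\section{Introduction}
A model trained against one type of adversarial perturbation usually remains vulnerable to the others \citep{tramer}. Adversarial training for multiple perturbations (ATMP) therefore minimizes several losses together, typically those of the $\ell_1$, $\ell_2$ and $\ell_\infty$ attacks, and has to decide how to weight them. \citet{xiao} proposed adaptive smoothness-weighted training (ADT), which at every step makes the weight of each attack inversely proportional to its current training loss. Multi-task learning uses many rules of this kind, including MGDA \citep{desideri} and GradNorm \citep{gradnorm}.

The generalization of these methods is poorly understood, for three reasons. First, the usual stability argument compares two runs that use the same weights. It proves Theorem 5.2 of \citet{xiao} for prescribed weights, but it does not apply to ADT, whose weights change with the sample. Second, uniform convergence over the parameter space fails in high dimension, even for smooth convex losses \citep{feldman}. Third, the weights can carry a lot of information. Over $T$ steps a rule chooses $PT$ real numbers, and this count is unbounded as the stepsize decreases. We are led to the following question.
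\begin{center}
\emph{How much can a learner overfit by choosing its loss weights from the training data?}
\end{center}

We answer it for convex, Lipschitz and smooth losses, the class in which the analysis of fixed weights is carried out. We assume no regularity of the rule. It may be discontinuous, read the entire sample, or try all schedules and keep the one it prefers. Table~\ref{tab} shows the answer for a constant number of losses.

\begin{table}[h]
\centering
\begin{tabular}{l|cc}
\hline
Weights & Generalization gap & Excess risk at the best $\tau$\\ \hline
Fixed in advance \citep{hardt} & $O(\tau/n)$ & $O(n^{-1/2})$\\
Adaptive, $T=O(\tau)$ steps & $\widetilde\Theta(\tau^{1/2}/\sqrt n)$ & $\widetilde O(n^{-1/2})$\\
Adaptive, any number of steps & $\widetilde\Theta(\tau^{2/3}/\sqrt n)$ & $\widetilde\Theta(n^{-3/7})$\\ \hline
\end{tabular}
\caption{Worst-case rates for constant $P\ge2$ and total stepsize $\tau\le\sqrt n$. The last column is for rules with optimization error at most $1/\tau$.}
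\label{tab}
\end{table}

We make three contributions.
\begin{enumerate}
\item We show that the models reachable by all weight schedules have metric entropy $\widetilde O((P\tau^2/\eps)^{2/3})$ at scale $\eps$, for every dimension and every number of steps (Theorem~\ref{thm:ent}).
\item We deduce generalization and excess risk bounds that hold for every weighting rule, including ADT (Theorems~\ref{thm:gen} and~\ref{thm:exc}).
\item We prove lower bounds for every $P\ge2$ (Theorem~\ref{thm:low}). They match the generalization bound jointly in $n,P,T,\tau$ for $\tau\le\sqrt n$, and they determine the best worst-case excess risk (Corollary~\ref{cor}).
\end{enumerate}

\section{Related Work}
We review the analyses of weighted training and then the general tools that we build on.

\paragraph{Stability of weighted training}
\citet{hardt} proved that gradient methods with prescribed stepsizes are uniformly stable on smooth convex losses, and \citet{xiao} extended this to one prescribed stepsize per attack. The closest work on adaptive weights is that of \citet{chen}, who analyze a stochastic variant of MGDA. They bound the generalization error of the gradients by $O(\sqrt{T/n})$, where $T$ counts stochastic steps, and by $O(n^{-1/2})$ for strongly convex losses when the weights move with stepsize $O(1/T)$. Their first bound allows nonconvex losses, which ours do not. Our bounds apply to every rule and remain informative as $T\to\infty$. We know of no earlier dimension-free bound with both properties.

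\paragraph{Data-dependent hypothesis sets and convex learning}
The reachable set is a stable data-dependent hypothesis set in the sense of \citet{foster}. \citet{tuci} give covering number bounds for stable random sets. Such frameworks need an estimate of the complexity of the set, and finding it is our main task. In stochastic convex optimization, empirical minimizers can overfit \citep{feldman}, and so can gradient descent on nonsmooth losses \citep{amir}. The losses in our lower bound are smooth, so every fixed schedule generalizes on them.

Our proofs borrow several devices. The entropy bound uses Maurey's random rounding \citep{pisier} and the randomized telescoping sum of \citet{rhee}. It gains from unbiased local errors in the same way as the randomized midpoint method \citep{shen}. The excess risk bound uses the Bregman decomposition of \citet{carmon} and the self-bounding property of smooth losses \citep{srebro}. The lower bound uses smooth convex interpolation \citep{taylor} and the random caps of \citet{feldman}.

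\section{Preliminaries of Adaptively Weighted Training}
Let $S=(z_1,\dots,z_n)$, $n\ge2$, be an i.i.d.\ sample from a distribution $\cD$. We take the sample space countable to avoid questions of measurability. There are $P\ge2$ losses $h^1,\dots,h^P$. In ATMP, $h^p(\theta,z)$ is the largest loss of the model $\theta$ over the perturbations of $z$ allowed to attack $p$. Write
\[
R_\cD^p(\theta)=\E_{z\sim\cD}h^p(\theta,z),\qquad R_S^p(\theta)=\frac1n\sum_{i=1}^nh^p(\theta,z_i).
\]

\begin{assumption}\label{ass}
For all $p$ and $z$, the function $h^p(\cdot,z):\R^d\to\R$ is convex and $1$-Lipschitz, its gradient is $1$-Lipschitz, and $|h^p(0,z)|\le1$.
\end{assumption}
This assumption holds throughout the paper. The dimension $d$ is arbitrary. Other Lipschitz and smoothness constants are handled by rescaling. The letters $c,C$ denote positive universal constants, and $\Lambda=\log(nP)$.

\paragraph{Schedules and rules}
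Let $1\le\tau\le T$. For $a\in\R_+^P$ write $|a|=\sum_pa_p$. A \emph{schedule} is a sequence $a_0,\dots,a_{T-1}\in\R_+^P$ with $|a_t|\le1$ and $\sum_t|a_t|\le\tau$. We call $\tau$ its \emph{budget}. The schedule produces the iterates
\begin{equation}\label{eq:run}
\theta_0=0,\qquad\theta_{t+1}=\Pi\Big(\theta_t-\sum_{p=1}^Pa_{t,p}\nabla R_S^p(\theta_t)\Big),
\end{equation}
where $\Pi$ is the projection onto the unit ball $\Theta$. For a fixed $a_t$, the update is a nonexpansive function of $\theta_t$ \citep{hardt}.

A \emph{weighting rule} is any map from samples to schedules, and its output is $\hat\theta=\theta_T$. This includes rules that compute their weights online from losses or gradients. Randomized rules are covered by conditioning on their seed. The \emph{reachable set} $\Reach(S)$ consists of the outputs of all schedules on $S$.

\section{Analysis of the Reachable Set}
Let $\Ent(V,\eps)$ be the logarithm of the smallest number of Euclidean balls of radius $\eps$ that cover a set $V$.

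\paragraph{Case study: Linear losses}
If the losses are linear, all iterates lie in the span of $P$ vectors. Hence $\Ent(\Reach(S),\eps)\le P\log(3/\eps)$ for $\eps\le1$, whatever the budget. Any larger entropy must come from curvature, which makes the order of the steps matter.

\paragraph{General smooth losses}
Define
\begin{equation}\label{eq:H}
H(\eps)=\min\Big\{PT,\ \Big(\frac{P\tau^2}{\eps}\Big)^{2/3},\ \frac{\tau^2}{\eps^2}\Big\},\qquad H=H(1).
\end{equation}

\begin{theorem}[Entropy of the reachable set]\label{thm:ent}
For every sample $S$ and every $\eps\in(0,1]$,
\[
\Ent(\Reach(S),\eps)\le C\,H(\eps)\log(2P\tau/\eps).
\]
\end{theorem}
The proof is in Appendix~\ref{app:ent}. The first term of \eqref{eq:H} counts the weights, and the third follows from standard random rounding. The main content is the second term, which is the smallest when there are few losses and many steps.

An informal calculation explains its exponent. Take $P$ constant and cut the run into $\tau/\lambda$ pieces of budget $\lambda$. Rearranging the weights inside one piece moves the model by about $\lambda^2$. These displacements can be orthogonal, and then their total length is $\lambda^2\sqrt{\tau/\lambda}$. This equals $\eps$ when the number of pieces is $(\tau^2/\eps)^{2/3}$. Theorem~\ref{thm:ent} shows that finer rearrangements add only a logarithmic factor.

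\section{Generalization and Excess Risk Analysis}
\paragraph{Risk decomposition}
For a probability vector $w\in\R^P$, put $R^w_\cD=\sum_pw_pR_\cD^p$ and $R_S^w=\sum_pw_pR_S^p$. Unless stated otherwise $w$ is uniform, which is the mixture objective of ATMP. Define
\[
\Egen=\E[R_\cD^w(\hat\theta)-R_S^w(\hat\theta)],\quad
\Eopt=\E[R_S^w(\hat\theta)-\min_\Theta R_S^w],\quad
\Eexc=\E[R_\cD^w(\hat\theta)-\min_\Theta R_\cD^w].
\]
For fixed $w$ we have $\Eexc\le\Egen+\Eopt$. The constant schedule $a_{t,p}=\tau/(PT)$ has $\Egen\le2\tau/n$ and $\Eopt\le1/(2\tau)$, which gives $\Eexc=O(n^{-1/2})$ at $\tau=\sqrt n$. The range of interest is therefore $\tau\le\sqrt n$.

\subsection{Upper Bounds for Every Weighting Rule}
\begin{theorem}[Generalization bound]\label{thm:gen}
Every weighting rule satisfies
\[
\E\max_p\big|R_\cD^p(\hat\theta)-R_S^p(\hat\theta)\big|\le C\Lambda^{3/2}\sqrt H\,\Big(\frac1{\sqrt n}+\frac\tau n\Big).
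\]
In particular, $\Egen\le C\Lambda^{3/2}\sqrt{H/n}$ when $\tau\le\sqrt n$.
\end{theorem}
The proof is in Appendix~\ref{app:gen}. Since the reachable set depends on the sample, a union bound over its cover is not valid. We cover the reachable sets of nested subsamples and chain them together.

For the excess risk, one can do better than adding $\Egen$ and $\Eopt$.

\begin{theorem}[Excess risk bound]\label{thm:exc}
Let $\tau\le\sqrt n$ and let $W$ be a fixed finite set of probability vectors. For every weighting rule and every choice $w=w(S)\in W$,
\[
\Eexc\le2\Eopt+C\Lambda^3\Big(\Gamma+\sqrt{\frac{\log(2|W|)}n}\Big),\qquad
\Gamma=\min\Big\{\frac{PT}n,\ \frac{\tau^2}n,\ \frac Hn+\Big(\frac{H\tau^2}{n^2}\Big)^{3/4}\Big\}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:exc}. We have $\Gamma\le2H/n$ if $H=PT$, if $H=\tau^2$, or if $\tau^6\le Hn^2$. One of these conditions holds whenever $\tau\le n^{3/7}$.

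\subsection{Lower Bounds and the Best Budget}
\begin{theorem}[Lower bounds]\label{thm:low}
There is a universal constant $\tau_0$ with the following property. Let $P\ge2$, $n\ge2$ and $\tau_0\le\tau\le T$. Each statement below holds for some losses satisfying Assumption~\ref{ass} in dimension $O(H)$, some distribution and some weighting rule.
\begin{enumerate}
\item $\Egen\ge c\min\{1,\sqrt{H/n}\}$, and $\Ent(\Reach(S),c)\ge cH$ for every $S$.
\item $\Eopt\le e^{-\tau/8}$, and $\Eexc\ge c\min\{1,H/n\}$.
\end{enumerate}
In both cases there is a data-independent schedule $\bar a$ such that the rule always satisfies $|a_{t,p}-\bar a_{t,p}|\le\bar a_{t,p}/100$.
\end{theorem}
The proof is in Appendix~\ref{app:low}. Some coordinates of the model act as a clock that never comes back close to an earlier position. The losses read the clock and open a fresh memory coordinate at regular times. The rule stores a bit there by a small change of weight, and cancels the effect on the clock over the next eight steps. After storing about $H$ bits, it has selected a model on which the sample is misleading.

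Let $\mathcal W(\tau)$ be the supremum of $\Eexc$ over all losses, distributions, numbers of steps and rules of budget $\tau$ for which $\Eopt\le1/\tau$. The last condition asks the rule to optimize as well as gradient descent is guaranteed to, up to a factor two.

\begin{corollary}[The price of adaptivity]\label{cor}
For $P\ge2$,
\[
c\min\{P^{2/7}n^{-3/7},\,n^{-1/3}\}\le\inf_{\tau\ge1}\mathcal W(\tau)\le C\Lambda^3\min\{P^{2/7}n^{-3/7},\,n^{-1/3}\}.
\]
If instead $P\le n$, $\tau=\sqrt{n/P}$ and $T=\lceil\tau\rceil$, every rule with $\Eopt\le1/\tau$ has $\Eexc\le C\Lambda^3\sqrt{P/n}$.
\end{corollary}
The proof is in Appendix~\ref{app:cor}. \citet{xiao} recommend large stepsizes and few iterations. The corollary gives a further reason to do so: for constant $P$, large steps make adaptive weights free up to logarithms, while small steps with the same budget do not.

\section{Discussion}
\paragraph{The ADT rule}
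ADT uses $a_{t,p}=\alpha_t\sum_qR_S^q(\theta_t)/(P^2R_S^p(\theta_t))$. Suppose that the losses are positive on $\Theta$ with ratios at most $k$, and that $\alpha_t\le1/k$. Then projected ADT is a weighting rule with budget $k\sum_t\alpha_t$. For three attacks, Theorem~\ref{thm:gen} bounds its gap on each attack by $\widetilde O(\tau^{2/3}/\sqrt n)$ when $\tau\le\sqrt n$. Our lower bound uses a specially constructed rule and does not claim that ADT is this bad.

\paragraph{Pareto optimality}
Many rules do not aim at a prescribed mixture. Take $W$ to be an $\ell_1$-net of the simplex of radius $1/n$, and let $w(S)$ minimize the empirical suboptimality of $\hat\theta$. Theorem~\ref{thm:exc} then bounds the expected Pareto gap $\E\min_w[R_\cD^w(\hat\theta)-\min_\Theta R_\cD^w]$ by twice its empirical counterpart plus $\widetilde O(\Gamma+\sqrt{P/n})$.

\paragraph{Minibatches}
Suppose that each step chooses weights with $|a_t|\le\alpha$ and then draws $b$ examples independently from $S$. Compare this run with \eqref{eq:run} under the same weights. The noise is conditionally centered and the updates are nonexpansive, so the mean squared distance grows by at most $\E|a_t|^2/b$ per step. Theorem~\ref{thm:gen} therefore holds with an added term $2\sqrt{\alpha\tau/b}$.

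\paragraph{Norm-bounded attacks}
Any losses satisfying Assumption~\ref{ass} are adversarial losses, up to a constant. Suppose that each of $P$ closed perturbation sets contains a point outside all the others. This is the case for the $\ell_1,\ell_2,\ell_\infty$ balls of radii $12,0.5,0.03$ used on CIFAR. Choose smooth functions $\chi_p$ with values in $[0,1]$, equal to $1$ at the $p$th point and to $0$ on the other sets. Treat $z$ as a label and let the clean input be $0$. For $\theta\in\Theta$, the maximum of $\sum_q\chi_q(\delta)(h^q(\theta,z)+2)$ over $\delta$ in the $p$th set is $h^p(\theta,z)+2$.

\section{Conclusion}
Adaptive weighting of $P$ smooth convex losses behaves like fitting $\min\{PT,(P\tau^2)^{2/3},\tau^2\}$ parameters. Up to logarithms, this determines the worst-case generalization gap for $\tau\le\sqrt n$ and the best worst-case excess risk. We have not determined the gap for $\tau>\sqrt n$, or whether the term $(H\tau^2/n^2)^{3/4}$ in Theorem~\ref{thm:exc} is necessary. Neither question affects Corollary~\ref{cor}.

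\appendix
\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{thm:ent}}\label{app:ent}
Fix $S$. Write $F_p=R_S^p$ and $G_a(\theta)=\theta-\sum_pa_p\nabla F_p(\theta)$. All randomness in this proof is auxiliary.

\paragraph{Step 1: The bound $PT$}
Round every weight down to a multiple of $\eps/(PT)$. The updates are nonexpansive and $\|\nabla F_p\|\le1$, so the output moves by at most $\eps$. The entropy is thus at most $PT\log(1+PT/\eps)$. We need this only when $PT\le\tau^2/\eps^2$, and then the logarithm has the stated order.

For the other two bounds we remove the projection. Let $F_{P+1}$ be the Huber function with gradient $\Pi(\theta)$. It is convex, $1$-Lipschitz and $1$-smooth, and
\[
\Pi(\theta)=\theta-(\|\theta\|-1)_+\nabla F_{P+1}(\theta).
\]
The point projected in step $t$ has norm at most $1+|a_t|$. A projected run is therefore an unprojected run with $P+1$ losses and budget $2\tau$. So it suffices to bound the entropy of $\cU_\tau(0)$, where $\cU_\tau(\phi)$ is the set of endpoints of unprojected runs from $\phi$ with budget $\tau$ and any number of steps.

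A \emph{word with $m$ tokens} of size $\eta$ is a sequence of nonzero vectors in $\eta\mathbb Z_+^P$ whose entries sum to $m\eta$. It is specified by listing the loss index of each token and whether the token starts a new vector. There are at most $(2P)^{m+1}$ words with at most $m$ tokens.

\paragraph{Step 2: The bound $\tau^2/\eps^2$}
Let $\eta=\eps^2/(3\tau)$. Round each $a_{t,p}$ independently and without bias to an adjacent multiple $\hat a_{t,p}$ of $\eta$. Its variance is at most $\eta a_{t,p}$. Let $\phi_0=0$ and $\phi_{t+1}=G_{\hat a_t}(\phi_t)$. Given $\phi_t$, the point $\phi_{t+1}$ has mean $G_{a_t}(\phi_t)$ and variance at most $\eta|a_t|$. Since $G_{a_t}$ is nonexpansive,
\begin{equation}\label{eq:var}
\E\|\phi_{t+1}-\theta_{t+1}\|^2\le\E\|\phi_t-\theta_t\|^2+\eta|a_t|.
\end{equation}
The final mean squared error is at most $\eps^2/3$, and the expected number of tokens is at most $\tau/\eta$. By Markov's inequality, some word with at most $9\tau^2/\eps^2$ tokens ends within $\eps$ of $\theta_T$.

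\paragraph{Step 3: Short runs}
Fix $\ell\le1/4$. Let $V(\phi)=\cU_\ell(\phi)\cup\{G_a(\phi):|a|\le1\}$ and $\delta_j=11\cdot2^{-j}\ell^2/\sqrt P$. We claim that for all $\phi$ and all integers $j\ge0$,
\begin{equation}\label{eq:short}
\Ent(V(\phi),\delta_j)\le C2^jP\log(2P/\ell).
\end{equation}
For the single steps $G_a(\phi)$, round $a$ to multiples of $\delta_j/P$.

Now take a run $\theta_0=\phi,\dots,\theta_T$ of budget $\ell$. Let $\eta=2^{-j}\ell/P$, and let $\omega_1,\dots,\omega_P$ be independent and uniform on $[0,1)$. Define $\hat a_{t,p}\in\eta\mathbb Z_+$ and $U_p(t)$ by
\[
\sum_{s<t}\hat a_{s,p}=\eta\Big\lfloor\eta^{-1}\sum_{s<t}a_{s,p}+\omega_p\Big\rfloor,\qquad U_p(t)=\sum_{s<t}(\hat a_{s,p}-a_{s,p}).
\]
Then $\E U_p(t)=0$, $|U_p(t)|\le\eta$, and $\sum_t|\hat a_t|\le\ell+P\eta\le2\ell\le1/2$. So $\hat a$ has at most $2^{j+1}P$ tokens. Summation by parts gives
\begin{align*}
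e_{t,p}&:=\sum_{s<t}(\hat a_{s,p}-a_{s,p})\nabla F_p(\theta_s)\\
&\phantom{:}=U_p(t)\nabla F_p(\theta_t)-\sum_{s<t}U_p(s+1)\big(\nabla F_p(\theta_{s+1})-\nabla F_p(\theta_s)\big).
\end{align*}
The path has length at most $\ell$. Hence $\|e_{t,p}\|\le2\eta$ and $\|e_{T,p}-U_p(T)\nabla F_p(\phi)\|\le2\eta\ell$. These vectors are centered and independent across $p$. With $e_t=\sum_pe_{t,p}$, it follows that
\begin{equation}\label{eq:e}
\E\big[\|e_t\|\,\big|\,\omega_p\big]\le4\eta\sqrt P,\qquad
\E\Big\|e_T-\sum_pU_p(T)\nabla F_p(\phi)\Big\|\le2\eta\ell\sqrt P.
\end{equation}
Let $\phi_0=\phi$, $\phi_{t+1}=G_{\hat a_t}(\phi_t)$ and $D=\sum_s|\hat a_s|\,\|\theta_s-\phi_s\|$. We have
\[
\theta_t-\phi_t=e_t+\sum_{s<t}\sum_p\hat a_{s,p}\big(\nabla F_p(\phi_s)-\nabla F_p(\theta_s)\big),
\]
so $\|\theta_t-\phi_t-e_t\|\le D$ for every $t$. Consequently $D\le\sum_s|\hat a_s|\,\|e_s\|+D/2$. The weight $\hat a_{s,p}$ is a function of $\omega_p$ with mean $a_{s,p}$, so \eqref{eq:e} yields $\E D\le8\eta\ell\sqrt P$. For some outcome, therefore,
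\[
\Big\|\theta_T-\phi_T-\sum_pU_p(T)\nabla F_p(\phi)\Big\|\le10\eta\ell\sqrt P.
\]
Round each $U_p(T)$ toward zero to a multiple of $\eta\ell/P$. The total error is at most $11\eta\ell\sqrt P=\delta_j$. The approximating point is determined by a word with at most $2^{j+1}P$ tokens and one of $(1+2P/\ell)^P$ rounded vectors. This proves \eqref{eq:short}.

\paragraph{Step 4: Joining short runs}
Split a schedule of budget $\tau$ by repeatedly removing a maximal initial segment of budget at most $\ell$, followed by one single step. Every such pair except the last uses budget more than $\ell$. After adding empty pieces, we have exactly $M=\lceil3\tau/\ell\rceil$ pieces. Piece $k$ defines a nonexpansive map $\Psi_k$ with $\Psi_k(\phi)\in V(\phi)$ for all $\phi$.

For every $\phi$ and $j$, fix a net of $V(\phi)$ as in \eqref{eq:short}. These nets do not depend on the schedule. Starting from $\phi_0=0$, let $x_j$ be the point nearest to $\Psi_k(\phi_k)$ in the $j$th net of $V(\phi_k)$. Draw an independent index $J_k\ge1$ with probabilities $q_j$ proportional to $2^{-3j/2}$, and set
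\[
\phi_{k+1}=x_0+(x_{J_k}-x_{J_k-1})/q_{J_k}.
\]
Given $\phi_k$, this point has mean $\Psi_k(\phi_k)$ and variance at most $\sum_{j\ge1}9\delta_j^2/q_j\le C\delta_0^2$. Arguing as in \eqref{eq:var}, we obtain a universal $C_1$ with
\[
\E\|\phi_M-\theta_T\|^2\le C_1\tau\ell^3/P,\qquad\E\sum_k2^{J_k}\le C_1M.
\]
For some outcome, both quantities are at most three times these bounds. There are at most $2^{3C_1M}$ index sequences with $\sum_k2^{J_k}\le3C_1M$. Given the indices, each $\phi_{k+1}$ is determined by $\phi_k$ and three net points. By \eqref{eq:short}, the logarithm of the number of possible endpoints is at most $CMP\log(2P/\ell)$.

Choose $\ell=(P\eps^2/(3C_1\tau))^{1/3}$. If $\ell\le1/4$, these endpoints form an $\eps$-net, and $MP\le C(P\tau^2/\eps)^{2/3}$. If $\ell>1/4$, then $P\ge c\tau/\eps^2$, so $\tau^2/\eps^2\le C(P\tau^2/\eps)^{2/3}$ and Step 2 applies.\qed

\subsection{Nested Subsamples}\label{app:nest}
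This subsection prepares both upper bounds. For a random vector $X$, write $\|X\|_{L^q}=(\E\|X\|^q)^{1/q}$. For a function $f$ of $z$ and a set $B\subseteq[n]$, write
\[
\E_\cD f=\E_{z\sim\cD}f(z),\qquad\E_Bf=\frac1{|B|}\sum_{i\in B}f(z_i),\qquad\Delta_Bf=\E_\cD f-\E_Bf.
\]

\begin{lemma}\label{lem:max}
Let $\mathcal F$ be a fixed finite family of bounded functions with values in Euclidean spaces, and let $(z_i)_{i\in B}$ be $b$ i.i.d.\ examples. There is a random variable $Z$ with $\|Z\|_{L^4}\le C\sqrt{\log(2|\mathcal F|)/b}$ such that
\[
\|\Delta_Bf\|\le Z\big(\E_\cD\|f\|^2+\E_B\|f\|^2\big)^{1/2}\qquad\text{for all }f\in\mathcal F.
\]
\end{lemma}
\begin{proof}
Let $(z_i')$ be an independent copy, with expectation $\E'$. Put $v_i=f(z_i')-f(z_i)$ and $Y_f=\|\sum_iv_i\|/(\sum_i\|v_i\|^2)^{1/2}$, where $0/0=0$. Multiplying the $v_i$ by independent signs preserves their joint law. Hoeffding's inequality in Hilbert space \citep[Theorem 3.5]{pinelis}, applied to the signs, gives $\Pr(Y_f\ge t)\le2e^{-t^2/2}$. Hence $\E\max_fY_f^4\le C\log^2(2|\mathcal F|)$. By Jensen's inequality and Cauchy--Schwarz,
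\[
\|\Delta_Bf\|\le\frac1b(\E'Y_f^2)^{1/2}\Big(\E'\sum_i\|v_i\|^2\Big)^{1/2},\qquad
\E'\sum_i\|v_i\|^2\le2b\big(\E_\cD\|f\|^2+\E_B\|f\|^2\big).
\]
Take $Z^2=(2/b)\E'\max_fY_f^2$.
\end{proof}

We also use a standard sampling bound. If $B$ is a uniformly random $b$-element subset of a finite set $I$, and $(v_i)_{i\in I}$ are fixed vectors of norm at most one, then
\begin{equation}\label{eq:samp}
\Big\|\frac1b\sum_{i\in B}v_i-\frac1{|I|}\sum_{i\in I}v_i\Big\|_{L^4}\le\frac C{\sqrt b}.
\end{equation}
For sampling with replacement, expand the fourth power. Sampling without replacement can only decrease the expectation of a convex function of the sum \citep{hoeffding,gross}.

Assume $\tau\le n$. Let $\eps_j=2^{-j}$ and fix $J\ge0$ with $\eps_J\ge\tau/n$, so that $J+1\le C\Lambda$. Set
\begin{equation}\label{eq:b}
b_j=\big\lfloor\min\{n/2,(n\eps_j/\tau)^2\}\big\rfloor\ge1,\qquad\text{so that}\quad\frac1{\sqrt{b_j}}\le C\Big(\frac1{\sqrt n}+\frac\tau{n\eps_j}\Big).
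\end{equation}
Draw a uniform permutation of $[n]$, independent of $S$, and let $B_j$ be the set of its first $b_j$ entries. Then $B_0\supseteq\dots\supseteq B_J$. Let $S_j$ be the sample with the examples in $B_j$ deleted. By Theorem~\ref{thm:ent}, there is an $\eps_j$-net $\cN_j\subseteq\Theta$ of $\Reach(S_j)$ that depends only on $S_j$ and has $\log|\cN_j|\le C\Lambda H(\eps_j)$. We take $\cN_0=\{0\}$.

Take the schedule that the rule chose on $S$, and run it on $S_j$. Call the output $\hat\theta^{(j)}$, and let $u_j\in\cN_j$ be a nearest point to it. With ties broken in a fixed way, $u_j$ is a function of $(S,B_j)$. Nonexpansiveness gives
\[
\|\hat\theta^{(j)}-\hat\theta\|\le\sum_{t,p}a_{t,p}\|\nabla R_S^p(\theta_t)-\nabla R_{S_j}^p(\theta_t)\|,
\]
where $\theta_t$ are the iterates on $S$. Given $S$, the weights and these iterates are fixed. Moreover $R_S^p-R_{S_j}^p=\frac{b_j}{n-b_j}(\E_{B_j}h^p-R_S^p)$. By \eqref{eq:samp} and Minkowski's inequality,
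\begin{equation}\label{eq:close}
\|u_j-\hat\theta\|_{L^4}\le\eps_j+C\tau\sqrt{b_j}/n\le C\eps_j.
\end{equation}
Two further facts follow from the construction.
\begin{itemize}
\item[(I)] Given the permutation and $S_j$, the nets $\cN_j$ and $\cN_{j-1}$ are fixed, and the examples in $B_j$ are i.i.d. So Lemma~\ref{lem:max} applies on $B_j$ to families indexed by these nets.
\item[(II)] Given $(S,B_{j-1})$, the set $B_j$ is a uniform subset of $B_{j-1}$. So $\E[\E_{B_j}f]=\E[\E_{B_{j-1}}f]$ if $f$ is determined by $(S,B_{j-1})$. Likewise $\E[\E_{B_J}f]=\E[\E_{[n]}f]$ if $f$ is determined by $S$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{app:gen}
The gap is at most $4$, so we may assume $\tau\le n$. Take the largest $J$ with $\eps_J\ge\tau/n$, and put $\kappa=\sqrt{\Lambda H}(n^{-1/2}+\tau/n)$. Choose $f\in\{\pm h^1,\dots,\pm h^P\}$, as a function of $S$, so that $\Delta_{[n]}f(\hat\theta)$ equals the maximum in the theorem. Here $f(\theta)$ denotes the function $f(\theta,\cdot)$.

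For $j\ge1$, apply (I) to the functions
\[
\nabla h(u)-\nabla h(v)\qquad\text{and}\qquad h(u)-h(v)-\langle\nabla h(v),u-v\rangle,
\]
where $h\in\{\pm h^p\}$, $u\in\cN_j$ and $v\in\cN_{j-1}$. They are bounded by $\|u-v\|$ and $\|u-v\|^2/2$, respectively. Since $H(\eps_j)\le H/\eps_j^2$, the resulting variable $Z_j$ satisfies $\|Z_j\|_{L^4}\le C\kappa/\eps_j^2$ by \eqref{eq:b}.

We first control the gradients. Let $D_j=\Delta_{B_j}\nabla f(u_j)$ and $D_j'=\Delta_{B_j}\nabla f(u_{j-1})$. By \eqref{eq:samp} applied inside $B_{j-1}$, and by \eqref{eq:close},
\begin{align*}
\|D_j'-D_{j-1}\|_{L^2}&\le C/\sqrt{b_j}\le C\kappa/\eps_j,\\
\|D_j-D_j'\|_{L^2}&\le\sqrt2\,\|Z_j\|_{L^4}\|u_j-u_{j-1}\|_{L^4}\le C\kappa/\eps_j.
\end{align*}
Since $u_0=0$, Lemma~\ref{lem:max} gives $\|D_0\|_{L^2}\le C\kappa$. Summing a geometric series, we get $\|D_j'\|_{L^2}\le C\kappa/\eps_j$.

Next let $d_j=\E\Delta_{B_j}f(u_j)$. Lemma~\ref{lem:max} gives $d_0\le C\kappa$. By (II) and \eqref{eq:close},
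\[
d_j-d_{j-1}=\E\Delta_{B_j}\big(f(u_j)-f(u_{j-1})\big)\le\E\big[\|D_j'\|\,\|u_j-u_{j-1}\|+Z_j\|u_j-u_{j-1}\|^2\big]\le C\kappa.
\]
Finally, (II) and the Lipschitz property yield
\[
\E\Delta_{[n]}f(\hat\theta)=\E\Delta_{B_J}f(\hat\theta)\le d_J+C\eps_J\le C(J+1)\kappa\le C\Lambda\kappa.\tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:exc}}\label{app:exc}
Since $\Eexc\le2$, we may assume $\log|W|\le n$. For $w\in W$, let $h^w=\sum_pw_ph^p$, fix a minimizer $\theta_w^*$ of $R_\cD^w$ on $\Theta$, and define
\[
g_w(\theta,z)=h^w(\theta,z)-h^w(\theta_w^*,z)-\langle\nabla h^w(\theta_w^*,z),\theta-\theta_w^*\rangle.
\]
We write $g=g_{w(S)}$, $G=\E_\cD g$ and $G_B=\E_Bg$. The function $g$ is nonnegative and $1$-smooth on $\R^d$. Hence $\|\nabla g\|^2\le2g$, the function $\sqrt g$ is $1$-Lipschitz, and
\begin{equation}\label{eq:self}
|g(u)-g(v)|\le\|u-v\|\big(\sqrt{g(u)}+\sqrt{g(v)}\big),\qquad g(u)-g(v)\le2\|u-v\|\sqrt{g(u)}.
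\end{equation}

\paragraph{Step 1: Localizing the nets}
Use the construction of Appendix~\ref{app:nest}, with $J$ chosen in Step 3. Set $v_0=\theta^*_w$. For $j\ge1$, let $r_j$ be the smallest number in $\{\eps_j,2\eps_j,4\eps_j,\dots,2\}$ that is at least $\|u_j-\hat\theta\|$. Let $v_j$ minimize $G$ over the ball with center $u_j$ and radius $r_j$, with ties broken in a fixed way. Then, for all $j\ge0$,
\[
G(v_j)\le G(\hat\theta),\qquad\|v_j-\hat\theta\|_{L^4}\le C\eps_j.
\]
The point $v_j$ is a data-independent function of $(w,u_j,r_j)$. We can therefore apply (I) to all possible differences $g(v_j)-g(v_{j-1})$. This gives a variable $Z_j$ with
\[
\|Z_j\|_{L^4}\le s_j:=C\sqrt{(\Lambda H(\eps_j)+\log|W|)/b_j}.
\]

\paragraph{Step 2: Chaining}
Define the deterministic quantities
\[
y=\E G(\hat\theta),\quad x_j=\E G_{B_j}(v_j),\quad x=\max_jx_j,\quad d_j=\E G(v_j)-x_j,\quad\bar s=\eps_J+\sum_{j=1}^J\eps_js_j.
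\]
We have $d_0=0$. By (II), \eqref{eq:self} and H\"older's inequality,
\begin{align*}
|d_j-d_{j-1}|&\le C\,\E\Big[Z_j\|v_j-v_{j-1}\|\big(2G(\hat\theta)+G_{B_j}(v_j)+G_{B_j}(v_{j-1})\big)^{1/2}\Big]\\
&\le C\eps_js_j\sqrt{y+x}.
\end{align*}
Since $x_j\le y+|d_j|$, we obtain $x\le y+C\bar s\sqrt{y+x}$, and hence $y+x\le C(y+\bar s^2)$. By (II) and the second inequality in \eqref{eq:self},
\begin{align*}
y-\E G_{[n]}(\hat\theta)&=d_J+\E[G(\hat\theta)-G(v_J)]+\E[G_{B_J}(v_J)-G_{B_J}(\hat\theta)]\\
&\le C\bar s\sqrt{y+x}\le y/2+C\bar s^2.
\end{align*}
Thus $y\le2\E G_{[n]}(\hat\theta)+C\bar s^2$.

Let $L=\langle\nabla R_\cD^w(\theta^*_w),\hat\theta-\theta^*_w\rangle$, which is nonnegative by optimality. Let $\xi=\|\Delta_{[n]}\nabla h^w(\theta_w^*)\|$. Then
\[
R_\cD^w(\hat\theta)-R_\cD^w(\theta_w^*)=G(\hat\theta)+L,\qquad G_{[n]}(\hat\theta)+L\le R_S^w(\hat\theta)-R_S^w(\theta_w^*)+2\xi.
\]
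Lemma~\ref{lem:max} gives $\E\xi\le C\sqrt{\log(2|W|)/n}$. Therefore
\[
\Eexc\le2\Eopt+C\bar s^2+C\sqrt{\log(2|W|)/n}.
\]

\paragraph{Step 3: Choosing $J$}
By \eqref{eq:b} and $\tau\le\sqrt n$,
\[
\eps_js_j\le C\sqrt\Lambda\,t_j+C\sqrt{\log|W|/n},\qquad t_j=\sqrt{H(\eps_j)}\Big(\frac{\eps_j}{\sqrt n}+\frac\tau n\Big).
\]
Take the largest $J$ with $\eps_J\ge\eps_*$, for one of the following values $\eps_*\in[\tau/n,1]$.
\begin{itemize}
\item For $\eps_*=\tau/n$, the bound $H(\eps_j)\le PT$ gives $t_j\le2\sqrt{PT/n}$.
\item For $\eps_*=\tau/\sqrt n$, the bound $H(\eps_j)\le\tau^2/\eps_j^2$ gives $t_j\le2\tau/\sqrt n$.
\item If $H<\tau^2$, then $H(\eps_j)\le H\eps_j^{-2/3}$. For $\eps_*=(\sqrt H\tau/n)^{3/4}$ this gives $t_j\le\sqrt{H/n}+\eps_*$.
\end{itemize}
If $H=\tau^2$, the second choice already attains $\Gamma$. In all cases the best choice gives $\bar s^2\le C\Lambda^3(\Gamma+\log|W|/n)$, which proves the theorem.\qed

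\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}
We first prescribe a family of trajectories and then construct losses that generate them. Fix
\[
r=1/16,\qquad\zeta=10^{-3},\qquad A=\mathrm{diag}(A_1,\dots,A_8),\qquad A_i=(8+i)/64\in(1/8,1/4].
\]

\begin{lemma}[A clock with one control]\label{lem:clock}
There are universal constants $\lambda_0\in(0,1/10]$ and $\gamma\in(0,r/100]$ with the following property. For every $\lambda\in(0,\lambda_0]$, there are sequences $\bar u_k\in[\zeta,9\zeta]$ and $\bar x_k\in[0,9\zeta r]^8$ such that
\[
\bar x_{k+1}=\bar x_k-\lambda A(\bar x_k-r\bar u_k\mathbf 1),
\]
and $\|\bar x_k-\bar x_{k'}\|\ge3\gamma\lambda$ whenever $1\le|k-k'|\le\lambda^{-4}/4$.
\end{lemma}
\begin{proof}
Let $\omega_0=1$ and $\omega_j=j+1+\lambda^j$ for $j=1,2,3$. For $k\in\mathbb Z$, put
\[
\bar u_k=\zeta\Big(5+\sum_{j=0}^3\cos(2\pi\omega_j\lambda k)\Big),\qquad\bar x_{k,i}=r\sum_{l\ge1}\lambda A_i(1-\lambda A_i)^{l-1}\bar u_{k-l}.
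\]
The recursion and the ranges follow directly. Let $\mu$ range over the eight numbers $\exp(\pm2\pi\mathrm i\omega_j\lambda)$. Summing the geometric series gives
\[
\bar x_{k,i}=5r\zeta+\frac{r\zeta}2\sum_\mu\frac{A_i}{A_i+(\mu-1)/\lambda}\,\mu^k.
\]
As $\lambda\to0$, the $8\times8$ coefficient matrix tends to the matrix with entries $A_i/(A_i\pm2\pi\mathrm i(j+1))$. This is a row-scaled Cauchy matrix with distinct nodes, so it is invertible. For all small $\lambda$, with $t=\lambda|k-k'|$, we obtain
\[
\|\bar x_k-\bar x_{k'}\|\ge c\max_\mu|\mu^k-\mu^{k'}|\ge c\max_j\dist(\omega_jt,\mathbb Z).
\]
It remains to show that the last maximum is at least $\lambda/12$ for $\lambda\le t\le\lambda^{-3}/4$. If $j=0$ does not achieve this, then $t=l+\delta$, where $|\delta|<\lambda/12$ and $l$ is an integer with $1\le l\le\lambda^{-3}/2$. Take the smallest $j\in\{1,2,3\}$ with $l\lambda^j\le1/2$. Then $l\lambda^j\ge\lambda/2$. Modulo one, $\omega_jt=l\lambda^j+\omega_j\delta$, and $|\omega_j\delta|\le5\lambda/12$. So this $j$ achieves the bound.
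\end{proof}

The next lemma is a form of the interpolation theorem of \citet{taylor}.

\begin{lemma}\label{lem:int}
Let finitely many triples $(\theta_i,f_i,g_i)$ satisfy $\|g_i\|\le1/2$ and
\begin{equation}\label{eq:int}
f_i-f_j-\langle g_j,\theta_i-\theta_j\rangle\ge\|g_i-g_j\|^2\qquad\text{for all }i,j.
\end{equation}
Then some convex, $\frac12$-Lipschitz and $\frac12$-smooth function $F$ on $\R^d$ has $F(\theta_i)=f_i$ and $\nabla F(\theta_i)=g_i$ for all $i$.
\end{lemma}
\begin{proof}
Let $F(\theta)=\max_{\|g\|\le1/2}\min_i[f_i+\langle g,\theta-\theta_i\rangle-\|g-g_i\|^2]$. This is the conjugate of a $2$-strongly convex function on the ball of radius $1/2$, which gives the three regularity properties. At $\theta=\theta_j$, the minimum is at most $f_j-\|g-g_j\|^2$. By \eqref{eq:int}, it equals $f_j$ at $g=g_j$. Hence $F(\theta_j)=f_j$, and the maximizer $g_j$ is the gradient.
\end{proof}

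\paragraph{Step 1: Parameters}
Let $\iota=\gamma/8$ and $v=\min\{\gamma,\zeta/100\}/256$. Set
\[
Q=\min\{\lfloor P/2\rfloor,\lfloor\lambda_0^4\sqrt H\rfloor\},\quad\lambda=\frac{(Q^2/H)^{1/4}}{\lambda_0},\quad K_0=9\Big\lfloor\frac{\lambda^{-4}}{72}\Big\rfloor,\quad K=QK_0,\quad N=\frac{QK}9.
\]
Since $H\ge\tau$, a large $\tau_0$ ensures $Q\ge\frac13\min\{P,\lambda_0^4\sqrt H\}$. Also $\lambda\le\lambda_0$ and $\lambda^{-4}/16\le K_0\le\lambda^{-4}/8$. The definition of $H$ gives
\begin{equation}\label{eq:par}
K\le\tfrac38\max\Big\{\frac HP,\sqrt H\Big\}\le\frac T2,\qquad
\lambda K\le\tfrac14\max\Big\{\frac{H^{3/4}}{\sqrt P},\sqrt H\Big\}\le\frac\tau4,\qquad
\frac{\lambda_0^4H}{144}\le N\le\frac{\lambda_0^4H}{72}.
\end{equation}
The first $K$ steps form $Q$ \emph{epochs} of $K_0$ steps each. The times $0,9,18,\dots,K-9$ are called \emph{sites}.

The model is $\theta=(X,y)$. Its \emph{clock} is $X=(x,\xi)\in\R^8\times\R^Q$. Its \emph{memory} $y\in\R^N$ has one coordinate $(k,p)$ for each site $k$ and each $p\le Q$. Let $\hat A=\mathrm{diag}(A,I/4)$, and associate with loss $p$ the quadratic
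\[
q_p(X)=\tfrac12(X-o_p)^\top\hat A(X-o_p).
\]
The first $\lceil P/2\rceil$ losses have center $o_p=o_+:=(r\mathbf1,0)$, and the first $Q$ of them are called \emph{writers}. The next $Q$ losses are \emph{markers}. The $l$th marker has center $o^{(l)}=(0,r\mathbf e_l)$. Any remaining loss has center $0$. Let $X^*=(x^*,\xi^*)$ be the average of the $P$ centers, so that $x_1^*\ge r/2$.

\paragraph{Step 2: The writing phase}
Start from $X_0=(\bar x_0,0)$ and $y=0$. At a step $k$ of epoch $l$, the writers receive total weight $\lambda u_k$, the $l$th marker receives $\lambda(1-u_k)$, and the other losses receive zero. The prescribed motion of the clock is
\begin{equation}\label{eq:clock}
X_{k+1}=X_k-\lambda\hat A\big(X_k-u_ko_+-(1-u_k)o^{(l)}\big).
\end{equation}
Write $\bar X_k$ for the solution with $u_k=\bar u_k$. We claim that $\|\bar X_k-\bar X_{k'}\|\ge3\gamma\lambda$ for all $0\le k<k'\le K$. If $k'-k\le2K_0$, this is Lemma~\ref{lem:clock}. Otherwise let $l$ be the epoch of $k'$, assigning time $K$ to the last epoch. Then $l\ge3$, and $\xi_{l-1}+\xi_l=0$ at time $k$. At time $k'$ the whole epoch $l-1$ has passed, so this sum is at least $0.99r(1-(1-\lambda/4)^{K_0})\ge r/2$. The claim follows.

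A \emph{message} is a vector $\sigma\in\{\pm1\}^N\cup\{0\}$. To define its schedule, write
\[
\chi(t)=\prod_{i=1}^8(t-1+\lambda A_i)=\sum_{j=0}^8\beta_jt^{8-j},\qquad\text{so that }\beta_0=1,\quad\sum_j|\beta_j|\le256.
\]
For a site $k$, let $\bar\sigma_k=Q^{-1}\sum_p\sigma_{k,p}$, and give writer $p$ the weights
\[
a_{k,p}=\frac\lambda Q(\bar u_k+v\sigma_{k,p}),\qquad a_{k+j,p}=\frac\lambda Q(\bar u_{k+j}+v\bar\sigma_k\beta_j)\quad(1\le j\le8).
\]
Thus $u_{k+j}=\bar u_{k+j}+v\bar\sigma_k\beta_j$ for $0\le j\le8$. Since $256v\le\zeta/100$, every weight is within one percent of its value for $\sigma=0$, and all $u_k$ lie in $[0,1/100]$.

These nine steps belong to one epoch $l$. If $X_k=\bar X_k$, then \eqref{eq:clock} gives
\[
X_{k+9}-\bar X_{k+9}=v\bar\sigma_k\lambda\hat A\,\chi(I-\lambda\hat A)(o_+-o^{(l)})=0,
\]
because every eigenvalue of $\hat A$ is one of the $A_i$. At the intermediate times the difference has norm at most $256v\lambda\le\gamma\lambda$. Consequently, clock positions at two different times in $\{0,\dots,K\}$ are at distance at least $\gamma\lambda$, even for different messages.

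At site $k$, we prescribe that $y_{k,p}$ changes from $0$ to $\iota\lambda a_{k,p}$. The memory does not move otherwise. It stays in the cube $[0,\iota\lambda^2/Q]^N$, whose diameter is at most $\iota$. Its final value is $\bar y+s\sigma$, where $\bar y$ does not depend on $\sigma$ and $s=\iota v\lambda^2/Q$. Since $N\ge Q^2\lambda^{-4}/144$,
\[
\rho:=s\sqrt N\in[\iota v/12,\ \iota].
\]

\paragraph{Step 3: The final phase}
Take $m$ further steps with all weights equal to $1/P$. Here $m=1$ for part 1 and $m=\lfloor\tau/2\rfloor$ for part 2. By \eqref{eq:par}, the run has budget at most $\tau$ and at most $T$ steps, and we pad it with zero weights. The memory stays fixed, and the clock moves by $X\mapsto X-\hat A(X-X^*)$. This motion is the same for all messages, because $X_K=\bar X_K$.

Up to time $K$, the first clock coordinate satisfies $x_1\le r/100$. From time $K+1$ on, it is at least $r/16$ and increases toward $x_1^*$. Denote its final value by $x_1^{\rm end}$. The later clock positions and $X^*$ are thus at distance at least $r/20\ge\gamma\lambda$ from all positions up to time $K$.

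Throughout, $x\in[0,r]^8$, $\xi\ge0$ and $\sum_l\xi_l\le r$. This region contains all the centers and has diameter at most $\sqrt{10}\,r$. All prescribed points, as well as $(X^*,\bar y)$, are therefore within $1/2$ of the initial point. We place the origin of \eqref{eq:run} at the initial point, so the projection never acts.

\paragraph{Step 4: Losses that generate the trajectories}
Fix $p$. Consider all prescribed points for all messages, together with $(X^*,\bar y)$. At a point $(X,y)$, prescribe the value $q_p(X)$ and the gradient $(\nabla q_p(X),g^y)$. Here $g^y=-\iota\lambda\mathbf e_{k,p}$ if $p$ is a writer and the point belongs to a site $k$, and $g^y=0$ otherwise. These gradients have norm at most $1/2$.

We check \eqref{eq:int} for two points $i,j$ with clock difference $\delta=X_i-X_j$. First, $-\langle g_j^y,y_i-y_j\rangle\ge0$, because memories are nonnegative and coordinate $(k,p)$ is still zero at time $k$. It therefore suffices to show that
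\[
\delta^\top\big(\tfrac12\hat A-\hat A^2\big)\delta\ge\|g_i^y-g_j^y\|^2.
\]
The left side is at least $\|\delta\|^2/32$. If the right side is nonzero, then one point belongs to a site and the other does not belong to that time. In this case $\|\delta\|\ge\gamma\lambda$, while the right side is at most $2\iota^2\lambda^2=\gamma^2\lambda^2/32$.

Lemma~\ref{lem:int} now gives functions $F_1,\dots,F_P$. By induction over the steps, the schedule of each message generates its prescribed trajectory on these functions. Their average $\bar F$ has zero gradient at $(X^*,\bar y)$, so this point minimizes $\bar F$.

\paragraph{Step 5: Dependence on the data}
A uniform sign vector has inner product more than $N/2$ with a given one with probability at most $e^{-N/8}$. Greedy selection therefore gives a code $\cC\subseteq\{\pm1\}^N$ with $|\cC|\ge e^{N/8}$ and pairwise inner products at most $N/2$. For $\sigma\in\cC$, define
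\[
L_\sigma(\theta)=\frac{\langle\sigma,y-\bar y\rangle}{\sqrt N}-\frac\rho2+x_1-x_1^{\rm end}.
\]
These affine functions have three properties.
\begin{itemize}
\item[(a)] Up to time $K$, we have $L_\sigma\le\iota-r/20\le0$ on every trajectory.
\item[(b)] We have $L_\sigma\le0$ on the whole trajectory of every message in $\cC\cup\{0\}$ other than $\sigma$.
\item[(c)] We have $L_\sigma=\rho/2$ at the endpoint $\theta^\sigma$ of the message $\sigma$.
\end{itemize}
An example is a subset $z\subseteq\cC$. Let $\Omega_z=\{\theta:L_\sigma(\theta)\le0\text{ for all }\sigma\in z\}$. Let $\varphi(t)=t^2/2$ on $[0,1]$ and $\varphi(t)=t-1/2$ for $t>1$. Define
\[
\psi(\theta,z)=\tfrac12\varphi(\dist(\theta,\Omega_z)),\qquad h^p(\theta,z)=F_p(\theta)+\psi(\theta,z).
\]
The function $2\psi(\cdot,z)$ is the Moreau envelope of the distance to a nonempty closed convex set, so it is convex, $1$-Lipschitz and $1$-smooth. At the initial point, $h^p=q_p(X_0)\in[0,1]$. Hence Assumption~\ref{ass} holds, in dimension $8+Q+N=O(H)$.

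We have $\|\nabla L_\sigma\|^2=2$ and $\langle\nabla L_\sigma,\nabla L_{\sigma'}\rangle\ge0$. Projecting $\theta^\sigma$ onto $\{L_\sigma\le0\}$ therefore keeps all other constraints satisfied. By (b) and (c),
\begin{equation}\label{eq:cap}
\psi(\theta^\sigma,z)=\frac{\rho^2}{32}\,\mathbf1[\sigma\in z].
\end{equation}

\paragraph{Step 6: Proof of part 1}
Here $m=1$, so gradients are used only at times up to $K$. By (a), $\nabla\psi$ vanishes there. For every sample, all endpoints $\theta^\sigma$ with $\sigma\in\cC$ are thus reachable. They are pairwise at distance at least $\rho$, which proves the entropy statement.

Form $M=\lfloor|\cC|/2\rfloor$ disjoint pairs of codewords. Let $z$ contain one uniformly random member of each pair, independently. Among the paired codewords, the rule selects one that occurs least often in $S$. By \eqref{eq:cap},
\[
\Egen=\frac{\rho^2}{64n}\,\E\max_{i\le M}|Y_i|,
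\]
where the $Y_i$ are independent sums of $n$ independent signs.

Let $k=\min\{n,\lfloor(\log M)/3\rfloor\}$, which is at least $c\min\{n,H\}$ for large $\tau_0$. Divide the $n$ signs into $k$ groups of size at least $n/(2k)$. By the Paley--Zygmund inequality and symmetry, a group has sum at least $\sqrt{n/(8k)}$ with probability at least $3/32>e^{-3}$. Thus $\Pr(Y_i\ge\sqrt{nk/8})\ge e^{-3k}\ge1/M$. With probability at least $1-1/e$ this happens for some $i$. Hence $\Egen\ge c\sqrt{k/n}$.

\paragraph{Step 7: Proof of part 2}
Let $z$ contain each codeword independently with probability $\nu=\min\{1/2,\log|\cC|/(2n)\}$. A given codeword is absent from all $n$ examples with probability $(1-\nu)^n\ge e^{-2\nu n}\ge1/|\cC|$. So some codeword is absent with probability at least $1-1/e$. The rule selects such a codeword if there is one, and the message $0$ otherwise.

By (b), each $\psi(\cdot,z_i)$ and its gradient vanish along the selected trajectory. The run therefore follows this trajectory, and for every sample its optimization error is at most
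\[
\bar F(\hat\theta)-\min\bar F=\tfrac12(X_{K+m}-X^*)^\top\hat A(X_{K+m}-X^*)\le\tfrac{10}8r^2(7/8)^{2m}\le e^{-\tau/8}.
\]
For large $\tau_0$ we have $x_1^*-x_1^{\rm end}\le r(7/8)^m\le\rho/2$. Then $\psi((X^*,\bar y),z)=0$ for all $z$, so the minimal population risk is $\min\bar F$. Whenever the rule selects a codeword, \eqref{eq:cap} shows that its excess risk is at least $\nu\rho^2/32$. Hence $\Eexc\ge c\min\{1,H/n\}$.\qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
Let $H_\infty(\tau)=\min\{(P\tau^2)^{2/3},\tau^2\}$ and $\tau_*=\max\{n^{3/7}P^{-2/7},n^{1/3}\}$. Then $H_\infty(\tau_*)/n=1/\tau_*$ and $1\le\tau_*\le n^{3/7}$. At $\tau=\tau_*$ we have $\Gamma\le2/\tau_*$ for every $T$. Theorem~\ref{thm:exc} with $|W|=1$ gives $\mathcal W(\tau_*)\le C\Lambda^3/\tau_*$.

For the lower bound, first take $d=1$ and $h^p(\theta,z)=-\theta/(2\tau)$. Every schedule ends in $[0,1/2]$, so $\Eopt\le1/(2\tau)$ and $\Eexc\ge1/(4\tau)$. This gives $\mathcal W(\tau)\ge c/\tau_*$ for $\tau\le\max\{\tau_*,\tau_0,27\}$. For larger $\tau$ we have $e^{-\tau/8}\le1/\tau$. Part 2 of Theorem~\ref{thm:low}, with $T$ large, then gives $\mathcal W(\tau)\ge c\min\{1,H_\infty(\tau)/n\}\ge c/\tau_*$.

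The last statement follows from Theorem~\ref{thm:exc} and $\Gamma\le PT/n\le2\sqrt{P/n}$.\qed

\end{document}
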